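# PROBABILITY-CONSTRAINED ESTIMATION OF RANDOM GAUSSIAN PARAMETERS: OPTIMALITY AMONG ALL ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A real zero-mean Gaussian vector is observed through a known linear map in independent Gaussian noise. An estimator is judged by the level that its mean squared error (MSE) stays below with probability $p$. Vorobyov, Eldar, Nemirovski and Gershman gave a safe convex approximation to the problem of finding the best linear estimator. We prove that, for $p\ge1/2$, its solution is within a factor $1+C/r$ of the best of all estimators, linear or not. Here $C$ is absolute and $r$ is the effective rank of an error covariance matrix. For fixed $p$, a well-conditioned prior and bounded signal-to-noise ratio (SNR), we also determine the optimal level up to an additive error that vanishes as the dimension grows. An explicit cubic correction of the Wiener filter attains it. If the average SNR is also bounded below, this estimator asymptotically beats every linear one, and the order $1/r$ is sharp.

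## 1. INTRODUCTION

A basic task in signal processing is to recover $x\in\mathbb R^n$ from

$$y=Hx+w\in\mathbb R^m, \tag{1}$$

where $H$ is known, $x\sim P=N(0,C_x)$ and $w\sim N(0,C_w)$ are independent, and $C_x,C_w$ are known and positive definite. The Wiener filter minimizes the error averaged over both $x$ and $w$. If one realization of $x$ persists while the noise varies, the relevant quantity is instead the random variable $R(x)=E_w\|\hat x(y)-x\|^2$. The authors of [1] proposed to minimize its $p$-quantile

$$t(\hat x)=\inf\{t:\ P\{R(x)\le t\}\ge p\}. \tag{2}$$

Their main result [1, Theorem 3] uses the method of [2] to construct a convex program, with value $t_B$ and solution $G_B$, that is *safe*: $t(G_By)\le t_B$. It does not bound the loss caused by approximating the probability constraint, which can be nonconvex [3]. Nor does it bound the loss caused by using linear estimators, which would remain even if the linear problem were solved exactly.

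For the worst-case MSE over a fixed set, linear estimators are known to be optimal asymptotically [4], within a constant [5], or within a logarithmic factor [6], depending on the set and the model. These results do not cover (2), where each estimator chooses its own exceptional set of probability $1-p$. The quantile criteria of [7], [8] are also different, since they involve the probability over the noise. We know of no earlier lower bound on (2) over all estimators.

Let $t_*$ and $t_{\rm lin}$ be the infima of (2) over all measurable and all linear estimators. We strengthen the theorem of [1] in two ways. First, for every model (1) and every $p\ge1/2$,

$$t(G_By)\le t_*+C\|\Sigma\|,$$

where $\Sigma$ is an error covariance matrix with $\operatorname{Tr}\Sigma=t_B$. Thus the two losses together cost a bounded number of coordinates. Second, for fixed $p$ and under spectral bounds on $C_x$ and $H^TC_w^{-1}H$, we find $t_*$ and $t_{\rm lin}$ up to $o(1)$ as $n\to\infty$, both being of order $n$. We also give estimators that attain them to this accuracy. Neither result requires convexity of the probability constraint.

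Section 2 contains the statements and proofs. Section 3 compares the estimators in a special case, and Section 4 concludes.

## 2. OPTIMAL PROBABILITY-CONSTRAINED ESTIMATION

### 2.1. Problem formulation

After whitening $y$ we may take $C_w=I$. Put $\delta=1-p$ and $L=\ln(1/\delta)$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Until Section 2.5, $c$ and $C$ denote positive absolute constants, which may change from line to line.

The estimator $Gy$ has MSE $R_G(x)=\operatorname{Tr}\{GG^T\}+\|(I-GH)x\|^2$. With its auxiliary variables eliminated, the program of [1] is

$$t_B=\min_{G,\ \gamma>0}\ \gamma L+\gamma\ln E_P\exp\{R_G(x)/\gamma\}. \tag{3}$$

For $\Omega\succ0$, define the Wiener filter for the prior $N(0,\Omega)$ and its associated quantities by

$$\Sigma=(\Omega^{-1}+H^TH)^{-1},\quad G=\Sigma H^T,\quad M=I-GH=\Sigma\Omega^{-1},\quad \Lambda=M^TM. \tag{4}$$

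Under that prior, $e=x-Gy$ is $N(0,\Sigma)$ and independent of $y$. Let $Z=x^T\Lambda x$, and let $\mu$ and $\sigma^2$ be its mean and variance under the same prior. Let $z$ be the $p$-quantile of $Z$ under $P$, so that $t(Gy)=\operatorname{Tr}\{GG^T\}+z$.

Any estimator can be written as $\hat x=Gy+h(y)$. Its gain over $Gy$ is described by

$$U=2h^Te-\|h\|^2,\qquad D(x)=E\{U\mid x\}=R_G(x)-R(x). \tag{5}$$

### 2.2. Least favorable prior

In Sections 2.2–2.4, $\Omega$ maximizes $\operatorname{Tr}\Sigma$ over the compact set on which the Kullback–Leibler divergence of $\Pi=N(0,\Omega)$ from $P$ is at most $L$. Rescaling $x$ and $H$, we assume in the proofs that $\|\Sigma\|=1$.

Under $\Pi$, $Z=\sum_i\nu_i\eta_i^2$ with independent standard normal $\eta_i$. The $\nu_i$ are the eigenvalues of $N=\Sigma\Omega^{-1}\Sigma$, and $0\prec N\preceq\Sigma\preceq I$. Put $\tau=(1+\|N\|_F^2)^{1/2}$, so that $\sigma\le\sqrt2\,\tau$.

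Part (a) below is a form of the known saddle-point property of robust Wiener filters [9], [10].

**Theorem 1:** (a) The filter $G$ in (4) is the unique solution $G_B$ of (3), and $t_B=\operatorname{Tr}\Sigma$. For some $\theta>0$,

$$d\Pi/dP=\exp\{\theta(Z-\mu)+L\}. \tag{6}$$

(b) The number $\beta=\Pi\{Z\le z\}$ satisfies $cp\le\beta\le59/60$. With $\|\Sigma\|=1$,

$$\Pi\{z-1<Z\le z\}\ge c\,p^{3/2}/\tau. \tag{7}$$

*Proof:* (a) The gradient of $\operatorname{Tr}\Sigma$ in $\Omega$ is $\Lambda\succ0$. Hence the divergence equals $L$ at the maximum, and the Lagrange condition gives $C_x^{-1}-\Omega^{-1}=2\theta\Lambda$ with $\theta>0$. This proves (6).

By (6), the objective of (3) at $(G,1/\theta)$ equals $E_\Pi R_G=\operatorname{Tr}\Sigma$. At any $(G',\gamma)$, Jensen's inequality under $\Pi$ bounds the objective below by $E_\Pi R_{G'}$. This exceeds $\operatorname{Tr}\Sigma$ unless $G'=G$.

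(b) Expectations are under $\Pi$. Let $Y=(Z-\mu)/\sigma$ and $v=\theta\sigma$. Since $EY^4\le15$, Hölder's inequality gives $EY_+=EY_-=E|Y|/2\ge60^{-1/2}$. By (6), $P\{Z>\mu\}<\delta$, so $z<\mu$. Therefore $1-\beta\ge\Pi\{Y>0\}\ge(EY_+)^2\ge1/60$.

Also by (6),

$$e^L=Ee^{-vY}=\prod_ie^{\theta\nu_i}(1+2\theta\nu_i)^{-1/2}\le e^{v^2/2},$$

so $v^2\ge2L\ge p$. The identity $P\{Z>z\}=\delta$ reads $E\{e^{-vY};Z>z\}=1$. Using $e^{-a}\ge1-a+a_-^2/2$ and the Cauchy–Schwarz inequality, we obtain

$$1\ge1-\beta-v\sqrt\beta+\frac{v^2}{2}\Big(\frac1{60}-\sqrt{15\beta}\Big).$$

It follows that $\beta\ge c\min(v^2,1)\ge cp$.

Let $b=\min(\beta,1-\beta)$, and let $\epsilon$ be the left side of (7). We may assume $\epsilon<b/4$. The density $f$ of $Z$ is unimodal, because $Z$ is self-decomposable and all self-decomposable laws are unimodal [11]. Some $u\in(z-1,z]$ has $f(u)\le\epsilon$, so $f\le\epsilon$ on one whole side of $u$. By Chebyshev's inequality, each side of $u$ has mass at least $b/4$ within distance $\sigma\sqrt{2/b}$ of $\mu$. Hence $2\epsilon\sigma\sqrt{2/b}\ge b/4$, which gives (7). $\square$

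### 2.3. Local bound on the gain of an arbitrary estimator

An estimator could improve the quantile by concentrating its gain on the thin shell where $Z$ is near $z$. The next theorem limits this possibility. Its factor $1/\tau$ will cancel the one in (7).

**Theorem 2:** Let $\|\Sigma\|=1$. For every measurable $h$ and every interval $\mathcal I$ of length one,

$$E_\Pi\{e^{D/4};\,Z\in\mathcal I\}\le C/\tau. \tag{8}$$

*Proof:* By Jensen's inequality it suffices to prove (8) with $U$ in place of $D$. Write $e=\Sigma^{1/2}\zeta$ with $\zeta$ standard normal. Then $Z=\|a+F\zeta\|^2$, where $a=MGy$ and $F=M\Sigma^{1/2}$. The matrices $A=\operatorname{Cov}(a)$ and $B=FF^T$ satisfy $A+B=N\preceq I$. With $z_0$ the center of $\mathcal I$, define

$$Y(a)=\|a\|^2+\operatorname{Tr}B-z_0,\qquad \rho(a)^2=1+\|B\|_F^2+a^TBa,\qquad \Psi(a)=\frac{\rho(a)}{(\rho(a)+|Y(a)|)^2}.$$

We first show that, for fixed $a$,

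$$\Pr_\zeta\{\|a+F\zeta\|^2\in\mathcal I\}\le C\Psi(a). \tag{9}$$

Let $\chi$ be the characteristic function of $\|a+F\zeta\|^2$ minus its mean. In an eigenbasis of $B$, with eigenvalues $b_j\in[0,1]$,

$$\ln\chi(\omega)=-\sum_j\Big[\tfrac12\ln(1-2i\omega b_j)+i\omega b_j+\frac{2\omega^2b_ja_j^2}{1-2i\omega b_j}\Big].$$

For $|\omega|\le1$ this yields

$$|\chi|\le Ce^{-c\omega^2\rho^2},\qquad |(\ln\chi)'|\le C|\omega|\rho^2,\qquad |(\ln\chi)''|\le C\rho^2.$$

Fix a smooth $g$ supported in $[-1,1]$ whose Fourier transform is nonnegative and at least one on $[-1/2,1/2]$. The probability in (9) is at most $\int g\chi e^{i\omega Y}d\omega$, and $\int|g\chi|\le C/\rho$. Two integrations by parts also bound it by $Y^{-2}\int|(g\chi)''|\le C\rho/Y^2$. This proves (9).

Next, condition on $y$ and put $v=\Sigma^{1/2}h/2$. Then $U/4\le v^T\zeta-\|v\|^2$. Shifting $\zeta$ by $v$ and applying (9) gives

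$$E\{e^{U/4};Z\in\mathcal I\mid y\}\le Ce^{-\|v\|^2/2}\,\Psi(a+Fv).$$

Replacing $a$ by $a+Fv$ changes $\rho\ge1$ by at most $\|v\|$, and changes $Y$ by at most $2\|v\|\rho(a)+\|v\|^2$. Hence $\Psi(a+Fv)\le(1+\|v\|)^7\Psi(a)$. The conditional expectation is therefore at most $C\Psi(a)$, whatever $h$ is.

It remains to prove $E\Psi(a)\le C/\tau$. Considering the least $j\ge0$ with $2^j\rho\ge|Y|$ shows that

$$\Psi\le C\sum_{j\ge0}2^{-j}\Psi_{2^j},\qquad \Psi_s=\int e^{i\omega Y-s^2\omega^2\rho^2/2}d\omega=\frac{\sqrt{2\pi}}{s\rho}e^{-Y^2/(2s^2\rho^2)}.$$

For $s\ge1$, Gaussian integration over $a$ gives

$$E\Psi_s\le\int e^{-\omega^2(1+\|B\|_F^2)/2}\,\big|\det(I+s^2\omega^2A^{1/2}BA^{1/2}-2i\omega A)\big|^{-1/2}d\omega.$$

For $W\succeq0$, the function $\ln|\det(I+\lambda W-2i\omega A)|$ is nondecreasing in $\lambda\ge0$. Indeed, its derivative is $\operatorname{Re}\operatorname{Tr}\{W(I+\lambda W-2i\omega A)^{-1}\}$, and the inverse has a positive definite Hermitian part. We may thus drop the middle term of the determinant.

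The eigenvalues $\alpha_j\in[0,1]$ of $A$ satisfy $1+4\omega^2\alpha_j^2\ge(1+4\omega^2)^{\alpha_j^2}$. Consequently,

$$E\Psi_s\le\int e^{-\omega^2/2}(1+4\omega^2)^{-(\|A\|_F^2+\|B\|_F^2)/8}d\omega\le C/\tau.$$

Summing over $j$ completes the proof. $\square$

### 2.4. Near-optimality of the convex approximation

We can now give the converse to the theorem of [1]. Comparing with a Gaussian prior goes back to [4], and the Neyman–Pearson step is familiar from converse bounds in coding theory [12].

**Theorem 3:** There is an absolute constant $C$ such that, for every model (1) and every $p\in(0,1)$,

$$t(G_By)-C\ln(e/p)\,\|\Sigma\|\ \le\ t_*\ \le\ t(G_By)\ \le\ t_B\ \le\ Cp^{-2}\,t_*. \tag{10}$$

In particular, for $p\ge1/2$ and $r=\operatorname{Tr}\Sigma/\|\Sigma\|$,

$$t(G_By)\le(1+C/r)\,t_*. \tag{11}$$

*Proof:* The two middle inequalities follow from the definition of $t_*$ and from $z<\mu$. For the others, take any estimator with $t(\hat x)<\infty$. Put $g=t(G_By)-t(\hat x)$, $\mathcal S=\{R\le t(\hat x)\}$ and $\mathcal A=\{Z\le z\}$.

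We have $P(\mathcal S)\ge p=P(\mathcal A)$, and $d\Pi/dP$ increases with $Z$. Therefore

$$\Pi(\mathcal A\setminus\mathcal S)\le\Pi(\mathcal S\setminus\mathcal A). \tag{12}$$

On $\mathcal S\cap\{z+j-1<Z\le z+j\}$ we have $D\ge g+j-1$. By (7), (12), (8) and Markov's inequality,

$$\frac{cp^{3/2}}\tau\le\Pi\{z-1<Z\le z\}\le\Pi(\mathcal S\cap\{Z>z-1\})\le\frac C\tau\sum_{j\ge0}e^{-(g+j-1)/4}.$$

Thus $g\le C\ln(e/p)$, which is the first inequality of (10).

Next, (12) gives $\Pi(\mathcal S)\ge\beta$. Conditioning on $y$ shows that $\Pr\{|e_i-h_i|\le s\Sigma_{ii}^{1/2}\}\le s$ under $\Pi$, for all $s>0$. Hence

$$t(\hat x)\,\Pi(\mathcal S)\ge\sum_iE_\Pi\{(e_i-h_i)^2;\mathcal S\}\ge\operatorname{Tr}\Sigma\int_0^{\Pi(\mathcal S)}s^2ds.$$

So $t(\hat x)\ge\beta^2t_B/3\ge cp^2t_B$. Finally, (11) follows from (10) and $\|\Sigma\|=t_B/r$. $\square$

For $p\ge1/2$, the constants do not depend on how small $\delta$ is. The level $t(G_By)$ is obtained from the solution of (3) by evaluating one weighted chi-square quantile.

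### 2.5. A cubic estimator and the optimal level

We now identify the remaining gap in large systems. In this subsection, all quantities of Section 2.1 refer to $\Omega=C_x$, and $\Sigma$ is not normalized. Thus $u=Gy$ is the ordinary Wiener estimate, with covariance $T=C_x-\Sigma$ and level $t_W=t(u)$. Let $q$ be the standard normal $p$-quantile, and define

$$d=2\Sigma\Lambda u,\qquad J=u^T\Lambda u-\operatorname{Tr}\{\Lambda T\},\qquad \alpha=E\|d\|^2=4\operatorname{Tr}\{\Sigma\Lambda T\Lambda\Sigma\},$$

$$\sigma^2=2\operatorname{Tr}\{(\Lambda C_x)^2\},\qquad \rho^2=\sigma^2-2\operatorname{Tr}\{(\Lambda T)^2\},\qquad \Delta=\alpha\Big(\frac1{\rho^2}-\frac1{\sigma^2}\Big).$$

The proposed estimator is the cubic polynomial

$$\hat x_c=u+h_*,\qquad h_*=\frac{q\sigma-J}{\rho^2}\,d. \tag{13}$$

It moves the estimate toward the shell $Z=z$, in the spirit of estimators for a mean of known norm [13].

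**Theorem 4:** Fix $p\in(0,1)$ and $\kappa\ge1$. Consider any sequence of models with $n\to\infty$, $m$ arbitrary, and

$$\kappa^{-1}I\preceq C_x\preceq\kappa I,\qquad H^TC_w^{-1}H\preceq\kappa I.$$

Write $\approx$ for equality up to $O(n^{-1/4+\varepsilon})$ for every $\varepsilon>0$. Then

$$t_{\rm lin}\approx t(u+qd/\sigma)\approx t_W-\alpha q^2/\sigma^2, \tag{14}$$

$$t_*\approx t(\hat x_c)\approx t_{\rm lin}-\Delta. \tag{15}$$

If also $\operatorname{Tr}\{H^TC_w^{-1}H\}\ge n/\kappa$, then $\Delta$ is at least a positive constant depending only on $\kappa$.

*Proof:* Constants may now depend on $p$ and $\kappa$. The eigenvalues of $\Sigma$ and $\Lambda$ lie between positive constants. Since $\rho^2=2\operatorname{Tr}\{(\Lambda\Sigma)^2\}+4\operatorname{Tr}\{\Lambda\Sigma\Lambda T\}$, the numbers $\mu,\sigma^2,\rho^2$ are of order $n$, and $\alpha=O(n)$.

Write $X\lesssim a$ if $(E|X|^j)^{1/j}=O(n^\varepsilon a)$ for all $j\ge1$ and $\varepsilon>0$. By Gaussian hypercontractivity [14], a centered quadratic form in $(y,e)$ is $\lesssim$ the Frobenius norm of its matrix. Call $h$ *regular* if it has at most polynomial growth and $\|h\|\lesssim1$. In that case $U\lesssim1$. The function $h_*$ is regular.

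Given the direction $\omega=x/\|x\|$, the variable $Z$ is a $\chi_n^2$ variable times a factor lying between positive constants. Its conditional density therefore satisfies $f_\omega=O(n^{-1/2})$ and $f'_\omega=O(n^{-1})$ uniformly.

Let $k(s)=n^{-1/4}k_0(n^{-1/4}(s-z))$, where $k_0$ is a fixed smooth probability density supported in $[-1,1]$. The Berry–Esseen theorem gives $z=\mu+q\sigma+O(1)$ and shows that $Ek(Z)$ is of order $n^{-1/2}$. Define

$$\langle X\rangle=\frac{E\{Xk(Z)\}}{Ek(Z)},\qquad \langle X\rangle'=\frac{E\{Xk'(Z)\}}{Ek(Z)}.$$

The window $|Z-z|\le n^{1/4}$ has probability $O(n^{-1/4})$. By Hölder's inequality,

$$X\lesssim a\quad\Longrightarrow\quad\langle X\rangle\lesssim a,\qquad\langle X\rangle'\lesssim an^{-1/4}. \tag{16}$$

*Step 1: expansion of the probability.* We claim that, for regular $h$ and deterministic $s\lesssim1$,

$$\frac{P\{R\le t_W+s\}-p}{Ek(Z)}\approx s+\langle U\rangle. \tag{17}$$

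Differentiating the Gaussian likelihood gives $\nabla D=E\{2h+UH^Tw\mid x\}$. Thus $|D|+\|\nabla D\|\le CE\{U^2+\|h\|^2\mid x\}^{1/2}$. A shift of $x$ by $v$ with $\|v\|\le1$ changes $U$, at fixed $y$, by $2h^Tv$. It changes the law of $y$ by a likelihood ratio with bounded second moment. Hence

$$\Theta(x):=\sup_{\|v\|\le1}\big(|D(x+v)|+\|\nabla D(x+v)\|\big)\le CE\{U^4+\|h\|^4\mid x\}^{1/4}\lesssim1.$$

Fix $\varepsilon\in(0,1/8)$. The event $\mathcal E=\{\Theta+|s|\le n^\varepsilon\}$ fails with probability smaller than any power of $1/n$. The point $\bar x=x\sqrt{z/Z}$ depends only on $\omega$. Let $\bar D(\omega)$ be $D(\bar x)+s$ clipped to $[-n^\varepsilon,n^\varepsilon]$.

In the window, $\|x-\bar x\|=O(n^{-1/4})$. On $\mathcal E$ we therefore have $|D+s-\bar D|\le\eta:=Cn^{\varepsilon-1/4}$ there. Outside the window, on $\mathcal E$, both $|D+s|$ and $|\bar D|+\eta$ are less than $|Z-z|$. So, on $\mathcal E$,

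$$\{Z\le z+\bar D-\eta\}\subseteq\{Z\le z+D+s\}\subseteq\{Z\le z+\bar D+\eta\}.$$

The middle event is $\{R\le t_W+s\}$. Conditioning on $\omega$ shows that its probability is $p+E\{\bar Df_\omega(z)\}+O(n^{\varepsilon-3/4})$. Since $E\{k(Z)\mid\omega\}=f_\omega(z)+O(n^{-3/4})$, we also have

$$E\{(D+s)k(Z)\}=E\{\bar Df_\omega(z)\}+O(n^{\varepsilon-3/4}).$$

As $\langle D\rangle=\langle U\rangle$, this proves (17). In particular, $t(u+h)\approx t_W-\langle U\rangle$.

*Step 2: completing the square.* Gaussian integration by parts in $e$, at fixed $y$, together with (16) gives

$$\langle h^Te\rangle=\langle h^T(d+2\Sigma\Lambda e)\rangle'\approx\langle h^Td\rangle'.$$

Put $V=Z-\mu-J=(2u+e)^T\Lambda e-\operatorname{Tr}\{\Lambda\Sigma\}$ and $\xi=h^Td/\rho^2\lesssim n^{-1/2}$. A second integration by parts in $e$ gives

$$\langle\xi V\rangle=\langle\xi Q\rangle',\qquad Q=2(2u+e)^T\Lambda\Sigma\Lambda(u+e).$$

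Here $EQ=\rho^2$ and $Q-\rho^2\lesssim\sqrt n$. In the window, $V=q\sigma-J+O(n^{1/4})$. Hence $\langle h^Td\rangle'\approx\langle\xi V\rangle\approx\langle h^Th_*\rangle$. For every regular $h$ it follows that

$$t(u+h)\approx t_W-\langle U\rangle\approx t_W-\langle\|h_*\|^2\rangle+\langle\|h-h_*\|^2\rangle. \tag{18}$$

*Step 3: evaluation of the gain.* Write $h_*=(q/\sigma+b)d$, so that $b\lesssim n^{-1/2}$. In the window,

$$\rho^2b=Y+O(n^{1/4}),\qquad Y=V-\frac{\rho^2}{\sigma^2}(Z-\mu).$$

The centered quadratic form $Y$ is uncorrelated with $Z$ and has variance $\rho^2-\rho^4/\sigma^2$.

Take gradients with respect to a standard normal vector generating $(y,e)$, and put $\Gamma(Y,X)=\frac12\nabla Y\cdot\nabla X$. Integration by parts gives $E\{YX\}=E\Gamma(Y,X)$; see [14]. In particular, $\Gamma(Y,Z)$ and $\Gamma(Y,Y)-EY^2$ are centered quadratic forms, and both are $\lesssim\sqrt n$. Therefore

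$$\langle Y\rangle=\langle\Gamma(Y,Z)\rangle'\lesssim n^{1/4},\qquad \langle Y^2\rangle-EY^2=\langle\Gamma(Y,Y)-EY^2\rangle+\langle Y\Gamma(Y,Z)\rangle'\lesssim n^{3/4}.$$

Since $\|d\|^2-\alpha\lesssim\sqrt n$, we conclude that

$$\langle b\rangle\lesssim n^{-3/4},\qquad\langle b^2\|d\|^2\rangle\approx\Delta,\qquad\langle\|h_*\|^2\rangle\approx\alpha q^2/\sigma^2+\Delta. \tag{19}$$

*Step 4: arbitrary estimators.* For measurable $h$, the truncation $\tilde h=h\,\mathbf 1\{\|h\|\le\ln n\}$ is regular. Let $\tilde U$ and $\tilde R$ correspond to $\tilde h$. Put $W=h^Te/\|h\|$, with $W=0$ when $h=0$. Then

$$U\le\tilde U+W^2\mathbf 1\{W>\tfrac12\ln n\}.$$

Given $y$, the variable $W$ is centered normal with bounded variance, so the last term has mean $O(n^{-2})$. Hence $R\ge\tilde R-1/n$ outside a set of probability $O(1/n)$.

Apply (17) and (18) to $\tilde h$, with $s=-\langle\|h_*\|^2\rangle-n^{\varepsilon-1/4}$. They give $P\{R\le t_W+s-1/n\}<p$ for large $n$. This holds along every sequence of estimators. Together with (18) for $h=h_*$, it proves

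$$t_*\approx t(\hat x_c)\approx t_W-\alpha q^2/\sigma^2-\Delta.$$

*Step 5: linear estimators.* For $h=Ky$ we have $D\le2E\{e^TKy\mid x\}-\|K\|_F^2$ and $e^TKy\lesssim\|K\|_F$. Suppose that $\|K\|_F\ge n^\varepsilon$ along a subsequence. Then $D\le-1$ outside a set of probability $O(1/n)$, and (17) with $h=0$, $s=-1$ shows that $t(u+Ky)>t_W$ eventually. Only sequences with $\|K\|_F\lesssim1$ therefore matter for $t_{\rm lin}$.

Such an $h$ is regular and can be written as $h=qd/\sigma+K'y$ with $\|K'\|_F\lesssim1$. The quadratic form $d^TK'y$ has mean $\lesssim\sqrt n$ and fluctuation $\lesssim1$. By (19), $\langle b\,d^TK'y\rangle\approx0$. Now (18) and (19) give

$$t(u+h)\approx t_W-\alpha q^2/\sigma^2+\langle\|K'y\|^2\rangle. \tag{20}$$

The last term is nonnegative and vanishes at $K'=0$. This proves (14), and with it (15).

Finally, $T=C_xH^T(I+HC_xH^T)^{-1}HC_x$. Under the additional assumption, $\operatorname{Tr}T\ge cn$. Then $\alpha\ge cn$ and $\sigma^2-\rho^2\ge c(\operatorname{Tr}T)^2/n\ge cn$, so $\Delta\ge c$. $\square$

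Under all the assumptions of Theorem 4, the divergence constraint keeps the eigenvalues of the least favorable $\Omega$ between positive constants. Thus $r$ and $t_*$ are of order $n$, while $t_{\rm lin}-t_*$ stays bounded away from zero. The order $1/r$ in (11) therefore cannot be improved by any linear estimator.

## 3. SPECIAL CASE

Let $H=C_x=I$ and $C_w=\sigma_w^2I$, with $\sigma_w$ and $p$ fixed. Put $v=\sigma_w^2/(1+\sigma_w^2)$. Then $u=(1-v)y$, and

$$\hat x_c=\Big(1-\frac{\|u\|^2-n(1-v)-q\sqrt{2n}}{n(2-v)}\Big)u,\qquad \Delta=\frac{2v(1-v)^3}{2-v}.$$

As $\sigma_w\to0$, we have $\Delta/v\to1$. At high SNR, the cubic estimator thus saves the error of one coordinate over the best linear estimator.

By uniqueness and rotation invariance, the least favorable covariance is $\lambda I$, where $\lambda>1$ solves $n(\lambda-1-\ln\lambda)=2L$. Hence $\lambda=1+2\sqrt{L/n}+O(1/n)$ and $t_B=n\lambda\sigma_w^2/(\lambda+\sigma_w^2)$. Combining this with (15) and (20) gives the following excesses over $t_*$. The error is $O(1)$ in the first row and $o(1)$ in the others.

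| Level | Excess over $t_*$ | $p=0.97$, $\sigma_w=1$ |
|---|---|---|
| Guarantee $t_B$ of [1] | $v^2\sqrt{2n}\,(\sqrt{2L}-q)$ | $0.271\sqrt n$ |
| Wiener filter | $\Delta+2v^2(1-v)q^2$ | $0.968$ |
| Estimator $G_By$ of [1] | $\Delta+2v^2(1-v)(\sqrt{2L}-q)^2$ | $0.231$ |
| Best linear estimator | $\Delta$ | $0.083$ |
| Cubic estimator (13) | $0$ | $0$ |

## 4. CONCLUSIONS

In every real Gaussian linear model and for every $p\ge1/2$, the estimator of [1] is optimal among all estimators up to a constant multiple of one eigenvalue of its least favorable error covariance. We have not optimized that constant. For fixed $p$, well-conditioned priors and bounded SNR, the cubic estimator (13) closes the remaining gap asymptotically. Whether a comparably explicit optimal rule exists when $1-p$ is exponentially small in $n$ is left open.
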